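# Computational Limits of Nested Sensitivity Envelopes at Several Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang (2026) bounds a transported quantile treatment effect (QTE) in closed form under a confounding parameter $\Gamma$ and an outcome-shift parameter $\Lambda$. We determine how far sharp analysis extends to hypotheses about $K$ quantiles at once, for finitely supported rational data and fixed rational parameters. Without covariates, deciding whether all $K$ effects can vanish takes polynomial time on three explicit curves in the $(\Gamma,\Lambda)$ plane and is NP-complete everywhere else. The cause is the second normalization of the nested model, since the product relaxation stays tractable. For $\Gamma,\Lambda>1$ we also prove, unconditionally, that linear programs for the convex hull of the attainable QTE vectors can require $2^{\Omega(\sqrt K)}$ inequalities. With covariates, one-sided hypotheses are tractable when their direction changes at most once. With two changes they are NP-complete at every $(\Gamma,\Lambda)\ne(1,1)$. It is even NP-hard to distinguish a joint finding that survives all finite sensitivity levels from one that breaks down at $1+1/K$. On these instances a valid and powerful test exists with polynomially many observations, but none runs in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

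## 1 Introduction

Suppose that a source study records treatment, outcome and covariates, while a target population supplies covariates alone. The quantity of interest is
$$\Delta(\tau)=Q_1(\tau)-Q_0(\tau),$$
where $Q_a$ is the target quantile function under treatment $a$. Wang (2026) allows hidden confounding of strength $\Gamma$, followed by an outcome shift of strength $\Lambda$. Each acts as a bounded tilt that must integrate to one. Keeping both normalizations gives closed-form sharp bounds on $\Delta(\tau)$. These improve on the *product relaxation*, which merges the two tilts into one.

QTEs are usually reported on a grid $\tau_1<\dots<\tau_K$. One hidden mechanism must account for all of them, so a joint hypothesis can be refuted when none of its components is. Wang's envelopes are attained at all quantiles simultaneously, so they settle every hypothesis that bounds all $K$ effects from the same side. We ask how much further an efficient sharp method can go. Throughout, the data have finite support and all numbers are rational.

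The first contribution is a complete classification of the model without covariates. Let $\bar e$ be the larger of the two treatment probabilities, and put
$$\Lambda^*=\frac{1-\bar e+\Gamma\bar e}{\bar e+\Gamma(1-\bar e)}.\tag{1}$$
The joint null $\Delta(\tau_1)=\dots=\Delta(\tau_K)=0$ can be checked in polynomial time if $\Gamma=1$, $\Lambda=1$ or $\Lambda=\Lambda^*$. At every other parameter value the problem is NP-complete (Theorem 1). Each layer is therefore tractable, as is their product, while their nesting is generically hard. An unconditional bound on the size of linear programs also separates nesting from these simpler models (Theorem 2). For well-spaced quantile levels, this hardness concerns exact answers only (Proposition 1).

The second contribution locates the threshold with covariates. A hypothesis whose direction changes once along the grid is decidable in polynomial time (Theorem 3). With two changes it is NP-complete, and its breakdown frontier is NP-hard even to approximate (Theorem 4). The construction also shows that joint analysis can improve on pointwise analysis without limit. Every single-quantile finding breaks down at sensitivity $1+1/K$, yet the joint finding may survive all finite $(\Gamma,\Lambda)$.

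The third contribution is statistical. On the same instances, polynomially many observations suffice for a valid and powerful test. No such test runs in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Corollary 1).

## 2 Literature review and gap

The confounding layer is the marginal sensitivity model of Tan (2006). Dorn and Guo (2023) give its sharp mean bounds. Masten, Poirier and Ren (2025) treat distribution functions and their monotone functionals, including single QTEs. The shift layer follows Asiaee, Pal, Beck and Huling (2026). The closest work is Wang (2026), who composes the two layers and studies one breakdown frontier per quantile, in the sense of Masten and Poirier (2020).

It is known that separately sharp bounds need not be jointly sharp. Stoye (2010) shows that measures of spread require extremal laws other than the stochastically largest and smallest. Fogarty and Small (2016) gain power by requiring one confounder to explain several outcomes. Qi and Xiong (2026) characterize when two mean bounds are jointly attainable across environments. Computational barriers are known for other statistical problems, such as variance bounds from interval data (Ferson et al., 2002) and sparse detection (Berthet and Rigollet, 2013). We know of no published complexity classification for quantile effects in these sensitivity models.

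Several of our tools are classical. Lemma 1 combines Wang's threshold tilts with the greedy argument of Edmonds (1970). Lemma 4 is a marriage argument in the manner of Rado (1942). The algorithm in Theorem 1 uses partial minimization on lattices (Topkis, 1978). Grouping items to obtain an exponent linear in $K$ follows Pătraşcu and Williams (2010). Passing a graph through a queue, as in Theorem 4, is related to the layouts of Dujmović and Wood (2005).

## 3 Notation and statistical model

### 3.1 Observed data

The covariate $X$ takes finitely many values, and the outcome lies in a set $\mathcal Y$ of $m$ numbers. Write $P_0^X$ for the target covariate law. For $a\in\{0,1\}$, let $e_a(x)\in(0,1)$ be the source propensity and $P_{a,x}$ the source law of $Y$ given $A=a$, $X=x$. Quantiles are left quantiles: $Q_H(\tau)=\min\{y:H(Y\le y)\ge\tau\}$.

### 3.2 Primitive sensitivity maps

For $s=(\Gamma,\Lambda)\in[1,\infty)^2$ and a propensity $e$, let
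$$\ell=e+(1-e)/\Gamma,\qquad u=e+\Gamma(1-e).$$
Wang's upper envelope is the concave map $G=T\circ C$, where
$$C(p)=\min\{up,\,1-\ell(1-p)\},\qquad T(q)=\min\{\Lambda q,\,1-(1-q)/\Lambda\}.$$
Within arm $a$ and stratum $x$, these objects are evaluated at $e=e_a(x)$.

### 3.3 Sensitivity model

**Definition 1 (Admissible laws).** A law $H_a=\sum_xP_0^X(x)H_{a,x}$ is *admissible* at $s$ if the $H_{a,x}$ are probability measures and there are probability measures $F_{a,x}$ with
$$\ell P_{a,x}\le F_{a,x}\le uP_{a,x},\qquad \Lambda^{-1}F_{a,x}\le H_{a,x}\le\Lambda F_{a,x}.$$
The two arms are chosen independently. The product relaxation requires only $(\ell/\Lambda)P_{a,x}\le H_{a,x}\le u\Lambda P_{a,x}$.

By Lemmas 1 and 2 of Wang (2026), the admissible pairs are exactly the pairs of target marginals allowed by that paper's model.

**Definition 2 (Joint hypotheses).** A *hypothesis* consists of levels $0<\tau_1<\dots<\tau_K<1$ and closed intervals $I_1,\dots,I_K$. It is *compatible* at $s$ if some admissible pair has $\Delta(\tau_k)\in I_k$ for all $k$. Otherwise it is *refuted*.

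The *joint null* has every $I_k=\{0\}$. A *one-sided* hypothesis has the form $\sigma_k\{\Delta(\tau_k)-d_k\}\ge0$ with $\sigma_k=\pm1$. Its *sign changes* are those of the sequence $\sigma$.

We set $\tau_0=0$ and $\tau_{K+1}=1$. An instance lists the observed law and the hypothesis in binary, and has length $L$. Once the quantiles of both arms are specified, compatibility is a system of weak and strict linear inequalities. The problem therefore lies in NP, and enumeration solves it in time $L^{O(K)}$.

## 4 Theory

We first isolate the effect of nesting in a single stratum, and then allow covariates. Both parts use the following description of the model. Proofs are in the appendices.

**Lemma 1 (Event envelope).** Let $\Psi_a(E)=\sum_xP_0^X(x)G\{P_{a,x}(E)\}$. A probability law $H$ is admissible for arm $a$ if and only if $H(E)\le\Psi_a(E)$ for all $E\subseteq\mathcal Y$. For $\varphi\ge0$,
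$$\max_{H\text{ admissible}}\int\varphi\,dH=\int_0^\infty\Psi_a(\varphi>t)\,dt.\tag{2}$$

### 4.1 No covariates: the cost of the second normalization

Fix an arm and suppose $\Gamma,\Lambda>1$. The slope of $G$ drops at $p=1/(\Gamma+1)$, and again where $C(p)=1/(\Lambda+1)$. These two points coincide exactly when
$$\Lambda=\frac{1-e+\Gamma e}{e+\Gamma(1-e)}.$$
For the other arm, the right side is replaced by its reciprocal. Hence at least one arm has two kinks, and both do unless $\Lambda=\Lambda^*$. If $\Gamma=1$ or $\Lambda=1$, neither arm has two kinks.

Put $\lambda_1=u\Lambda$ and $\lambda_3=\ell/\Lambda$. An arm with two kinks $p_1<p_2$ has
$$G(p)=\min\{\lambda_1p,\ \lambda_0+\lambda_2p,\ 1-\lambda_3(1-p)\},$$
where $\lambda_1>\lambda_2>\lambda_3$ and $\lambda_0=(\lambda_1-\lambda_2)p_1$. Let $P_a^{-1}$ denote the observed quantile function.

**Lemma 2 (Attainable quantile vectors).** The quantile vectors of admissible laws are the vectors $(P_a^{-1}(w_k))_{k=1}^K$ with $w\in W_a$. Here $W_a$ consists of the sequences with $w_0=0$ and $w_{K+1}=1$ such that
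$$\lambda_3(w_k-w_{k-1})\le\tau_k-\tau_{k-1}\le\lambda_1(w_k-w_{k-1}),\qquad 1\le k\le K+1,\tag{3}$$
$$\sum_{k=1}^{K+1}\{\tau_k-\tau_{k-1}-\lambda_2(w_k-w_{k-1})\}_+\le\lambda_0.\tag{4}$$
Condition (4) is absent if the arm has at most one kink. It is also absent in the product relaxation.

Thus the second normalization adds one budget, shared by all quantiles. The next lemma puts this budget in a convenient form.

For an arm with two kinks, fix rationals $p^*\in(p_1,p_2)$ and $0<\tau^*<\lambda_2(p^*-p_1)$. Let $\rho=G(p^*)$, so that $\rho>\tau^*$. Suppose that the first $n$ levels are $\tau_k=\tau^*(n+k)/(2n)$ and that a later level is $\tau_j=\rho$. Define
$$x_k=w_k-\tau_k/\lambda_2,\qquad z=w_j-p^*,\qquad \operatorname{asc}(x)=\sum_{k=1}^n(x_k-x_{k-1})_+.$$

**Lemma 3 (Ascent budget).**

(i) Every $w\in W_a$ satisfies $\operatorname{asc}(x)\le z$.

(ii) There is $\varepsilon_0>0$, independent of $n$, with the following property. Let $|x_k|\le\varepsilon_0/n$ for $k\le n$, let $x_n=0$, and let $0\le z\le\varepsilon_0$. Fill in the other $w_k$ by linear interpolation between the levels $\tau^*$, $\rho$ and $1$. Then (3) holds, and $w\in W_a$ whenever $\operatorname{asc}(x)\le z$.

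A single budget can be minimized efficiently. Two budgets, one in each arm, can be made to compete. This gives the classification.

**Theorem 1 (Dichotomy in the sensitivity plane).** Fix rational $\Gamma,\Lambda\ge1$ and a rational propensity. Suppose there are no covariates, and define $\Lambda^*$ by (1).

(i) If $\Gamma=1$, $\Lambda=1$ or $\Lambda=\Lambda^*$, compatibility of any hypothesis is decidable in polynomial time. The same holds for the product relaxation at every $(\Gamma,\Lambda)$.

(ii) Otherwise, compatibility of the joint null is NP-complete, even with all levels in a fixed compact subinterval of $(0,1)$. Under the Exponential Time Hypothesis, there is $c>0$ such that for no even $K\ge4$ can it be decided in time $O(L^{cK})$.

For example, take propensity $3/4$ and $\Gamma=3$. The problem is polynomial at $\Lambda=1$ and $\Lambda=5/3$, and NP-complete at every other rational $\Lambda$. Under the Exponential Time Hypothesis, enumeration is optimal up to a constant factor in the exponent.

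Wang represents a single CDF bound by a linear program of size $O(m)$. To bound all linear contrasts of the $K$ effects by one program, one must describe the convex hull $\mathcal D$ of the attainable vectors $(\Delta(\tau_k))_{k\le K}$. Let $\operatorname{xc}(\mathcal D)$ be the least number of inequalities in a polyhedron that has $\mathcal D$ as an affine image.

**Theorem 2 (Unconditional separation).** Fix the rational parameters and suppose there are no covariates. If $\Gamma=1$ or $\Lambda=1$, or under the product relaxation, then $\operatorname{xc}(\mathcal D)=O(K^2m^2)$. If $\Gamma,\Lambda>1$, then for infinitely many $K$ there are instances with $m=K+1$ and
$$\operatorname{xc}(\mathcal D)\ge2^{\Omega(\sqrt K)}.$$

For well-spaced levels, Theorem 1 cannot be strengthened to hardness of approximating the frontier.

**Proposition 1 (Approximation in one stratum).** In the setting of Theorem 1, let $\delta=\min_{1\le k\le K+1}(\tau_k-\tau_{k-1})$ and $\varepsilon\in(0,1)$. There is an algorithm, polynomial in $L$, $1/\delta$ and $1/\varepsilon$, that accepts every hypothesis compatible at $s$ and rejects every hypothesis refuted at $(1+\varepsilon)s$.

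### 4.2 Covariates: one sign change versus two

With no sign change, a one-sided hypothesis is compatible exactly when each component is. This follows from Wang's process-level sharpness. With one change, pairs take the place of single quantiles.

**Lemma 4 (Pairs suffice).** Fix an arm, values $z_1\le\dots\le z_K$ in $\mathcal Y$, and signs $\sigma_k$ with at most one change. Consider the requirements $\sigma_k\{Q_H(\tau_k)-z_k\}\ge0$. If every set of at most two of them is met by some admissible law, then one admissible law meets them all.

**Theorem 3 (One sign change).** With arbitrary finite covariates, compatibility of a one-sided hypothesis with at most one sign change is decidable in polynomial time.

The next theorem shows that this is the last tractable case, unless $\mathrm P=\mathrm{NP}$. Write $\mathcal S_K=\{s:\max(\Gamma,\Lambda)\ge1+1/K\}$.

**Theorem 4 (Two sign changes).** From a graph with $N\ge2$ vertices one can construct, in polynomial time:

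- levels $\tau_k=k/(K+1)$, with $K\ge N$;
- a hypothesis $\sigma_k\Delta(\tau_k)\ge0$, with $\sigma=(+,\dots,+,-,\dots,-,+,\dots,+)$;
- an observed law with propensity $1/2$ and no covariate shift.

All numerators and denominators are polynomially bounded, and the following statements hold.

(a) Each single hypothesis $\Delta(\tau_k)=0$ is compatible at every $s\in\mathcal S_K$.

(b) If the graph is 3-colorable, the joint null, and hence the one-sided hypothesis, is compatible at every $s\in\mathcal S_K$.

(c) If it is not, the one-sided hypothesis, and hence the joint null, is refuted at every $s\in[1,\infty)^2$.

Consequently, both compatibility problems are strongly NP-complete at every fixed rational $s\ne(1,1)$.

By (a) and (c), all pointwise frontiers can lie within $1/K$ of $(1,1)$ in each coordinate while the joint finding never breaks down. By (b), recognizing this situation is NP-hard. Taking $\Lambda=1$ gives the same hardness for the ordinary marginal sensitivity model.

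### 4.3 Consequences for inference

A test of the joint null is *valid* at $s$ and level $\alpha$ if it rejects with probability at most $\alpha$ under every observed law with which that null is compatible. In the laws of Theorem 4, each observation comes from the source with probability $1/2$.

**Corollary 1 (A statistical–computational gap).** Fix $s\ne(1,1)$ and $0<\alpha<\beta<1$. With a sample size polynomial in $K$, some valid test has power at least $\beta$ against all laws in Theorem 4(c). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time valid test does so at any polynomial sample size.

## 5 Discussion

For one quantile, the second normalization adds one affine piece to a formula. For many quantiles, it becomes a shared budget, and the budgets of the two arms can encode Subset Sum. With covariates, efficient sharp analysis of one-sided hypotheses extends exactly one sign change beyond Wang's envelopes, assuming $\mathrm P\ne\mathrm{NP}$.

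These are worst-case results, and enumeration remains available for small $K$. The instances of Theorem 1 use high numerical precision. Those of Theorem 4 do not, but they use many strata with restricted outcome supports. The finite grid also matters: equality of the two *entire* target distributions is a linear feasibility problem. We have not determined whether smoothness or shape restrictions on the conditional laws remove the barrier.

## Appendix A. Proofs for the envelope and the model without covariates

**Proof of Lemma 1.** Applying Definition 1 to $E$ and its complement gives $F_{a,x}(E)\le C\{P_{a,x}(E)\}$ and $H_{a,x}(E)\le T\{F_{a,x}(E)\}$. So admissible laws satisfy $H\le\Psi_a$.

Take a chain $\emptyset=E_0\subset\dots\subset E_n=\mathcal Y$. Set $F_{a,x}(E_i)=C\{P_{a,x}(E_i)\}$ and $H_{a,x}(E_i)=G\{P_{a,x}(E_i)\}$. Within each $E_i\setminus E_{i-1}$, spread mass in proportion to $P_{a,x}$. The slopes of $C$ lie in $[\ell,u]$ and those of $T$ lie in $[\Lambda^{-1},\Lambda]$, so this law is admissible.

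Using the chain of level sets of $\varphi$ proves (2). The right side of (2) also bounds $\int\varphi\,dH$ for every probability law $H\le\Psi_a$. The two polytopes therefore have the same support function, and they coincide. ∎

**Proof of Lemma 2.** Write the observed outcome as $P_a^{-1}$ of a uniform variable on $(0,1]$. Admissible tilts of the outcome lift to tilts of this variable. Conversely, likelihood-ratio bounds survive a push-forward.

The lifted target law has a positive density. Let $w_k$ be its $\tau_k$-quantile. Since $P_a^{-1}$ is nondecreasing and left-continuous, the outcome quantile is $P_a^{-1}(w_k)$.

A sequence $w$ arises in this way exactly when the probability vector $(\tau_k-\tau_{k-1})_k$ is admissible relative to $(w_k-w_{k-1})_k$. For necessity, aggregate over the cells $(w_{k-1},w_k]$. For sufficiency, use tilts that are constant on each cell.

Now apply Lemma 1 to these two vectors. The two outer pieces of $G$ give (3). The middle piece, maximized over sets of cells, gives (4). For the product relaxation, the cellwise condition is (3) by definition. ∎

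**Proof of Lemma 3.** Condition (4) says that $\sum_k(x_{k-1}-x_k)_+\le\lambda_0/\lambda_2$. Also $x_0=0$ and $x_j=z-\lambda_0/\lambda_2$. Hence
$$\operatorname{asc}(x)\le\sum_{k\le j}(x_k-x_{k-1})_+=x_j+\sum_{k\le j}(x_{k-1}-x_k)_+\le z,$$
which proves (i).

For (ii), consider the ratios $(\tau_k-\tau_{k-1})/(w_k-w_{k-1})$. On the first $n$ cells they equal $\lambda_2+O(\varepsilon_0)$, uniformly in $n$. At $z=0$, the ratio between the levels $\tau^*$ and $\rho$ is
$$\lambda_2+\frac{(\lambda_1-\lambda_2)p_1}{p^*-\tau^*/\lambda_2}\in(\lambda_2,\lambda_1).$$
The ratio after $\rho$ is $\{1-G(p^*)\}/(1-p^*)\in(\lambda_3,\lambda_2)$.

These strict inclusions persist for small $\varepsilon_0$, so (3) holds. They also show that $x$ decreases between the levels $\tau^*$ and $\rho$, and increases afterwards. Its total descent is therefore $\operatorname{asc}(x)+\lambda_0/\lambda_2-z$. This gives (4) when $\operatorname{asc}(x)\le z$. ∎

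**Proof of Theorem 1(i).** In each listed case, at most one arm has a budget (4).

A *label vector* $y=(y_k^a)$ assigns a support point of arm $a$ to each level $k$. The condition $P_a^{-1}(w^a_k)=y^a_k$ reads
$$P_a(Y<y_k^a)<w_k^a\le P_a(Y\le y_k^a).$$
Raise each strict lower limit by a margin $\gamma>0$ and make the inequality weak. A positive optimal slack in a linear program has polynomial bit length. Hence one $\gamma=2^{-\operatorname{poly}(L)}$ preserves solvability for all label vectors, with or without (4). Call the resulting intervals $[\mathrm{lo}^a_k,\mathrm{hi}^a_k]$. Use the intervals $\{0\}$ and $\{1\}$ at $k=0$ and $k=K+1$.

Within an arm, let $\kappa_{kl}=\min\{(\tau_l-\tau_k)/\lambda_1,\ (\tau_l-\tau_k)/\lambda_3\}$. Condition (3) is equivalent to $w_l-w_k\ge\kappa_{kl}$ for all $k,l$. It has a solution in the given intervals exactly when
$$\mathrm{lo}_k+\kappa_{kl}\le\mathrm{hi}_l\quad\text{for all }k,l.\tag{5}$$
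For sufficiency, take $w_l=\max_k(\mathrm{lo}_k+\kappa_{kl})$ and use $\kappa_{kl'}\ge\kappa_{kl}+\kappa_{ll'}$.

Encode the labels by the $O(Km)$ Boolean variables $\mathbf 1\{y_k^a\ge t\}$. Their consistency, the conditions (5), and the conditions $y_k^1-y_k^0\in I_k$ can all be written as implications between two variables, or as fixed values. Their solutions form a lattice $\mathcal L$ under coordinatewise minimum and maximum. Emptiness of $\mathcal L$ is decided by following the implications. This settles the case with no budget.

If one arm has a budget, let $\Phi(y)$ be the minimum of the left side of (4), subject to (3) and the intervals of $y\in\mathcal L$. Computing $\Phi(y)$ is a linear program. Suppose $w$ and $w'$ are optimal for $y$ and $y'$. Then $w\vee w'$ is feasible for $y\vee y'$, and $w\wedge w'$ is feasible for $y\wedge y'$. A convex function of a difference is submodular, so
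$$\Phi(y\vee y')+\Phi(y\wedge y')\le\Phi(y)+\Phi(y').$$
A submodular function on a lattice of sets given by implications can be minimized in polynomial time (Schrijver, 2000). The hypothesis is compatible exactly when $\min_{\mathcal L}\Phi\le\lambda_0$. ∎

**Proof of Theorem 1(ii).** We reduce from the following problem. Given an integer $B\ge1$ and nonempty sets $D_1,\dots,D_d\subseteq\{0,\dots,B\}$, decide whether some $h_i\in D_i$ satisfy $\sum_ih_i=B$. Two-element sets give Subset Sum.

*Levels and positions.* Both arms have two kinks. Apply Lemma 3 to each, with $n=2d$, common $\tau^*$ and $\varepsilon_0$, and distinct levels $\rho_0,\rho_1$. This gives $K=2d+2$ levels in a fixed compact interval.

Put $\varepsilon=\varepsilon_0/(nB)$. A choice $(h_i)$ defines *nominal* vectors $w^1,w^0$ through Lemma 3(ii), with
$$x^1_{2i-1}=\varepsilon h_i,\qquad x^0_{2i-1}=\varepsilon(h_i-B),\qquad x^1_{2i}=x^0_{2i}=0,$$
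$$z^1=\varepsilon B,\qquad z^0=\varepsilon(d-1)B.$$
Then
$$\operatorname{asc}(x^1)-z^1=\varepsilon\Big(\sum_ih_i-B\Big)=-\{\operatorname{asc}(x^0)-z^0\}.\tag{6}$$

Level $2i-1$ has one nominal position per arm for each option $h\in D_i$. Every other level has a single option. Decrease $\varepsilon_0$ so that, in both arms, (3) forces $w_k-w_{k-1}>2\varepsilon B$. This is possible because all level gaps are at least a constant multiple of $1/n$.

*Observed laws.* List the pairs (level, option) lexicographically as $j=1,\dots,J$. In each arm, their nominal positions $w^a(j)$ increase with gaps of at least $\varepsilon$. Let $\eta=\varepsilon/(4K)$, and set
$$P_a^{-1}=3j\quad\text{on }(w^a(j)-\eta,\ w^a(j)].$$
On the gap after the $j$th interval, set $P_a^{-1}=3j+1+a$, using $j=0$ for the initial gap. The only outcomes common to both arms are $3,6,\dots,3J$.

*Equivalence.* If $\sum_ih_i=B$, then (6) and Lemma 3(ii) put both nominal vectors in $W_a$. Their quantiles agree, so the joint null is compatible.

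Conversely, suppose $w^a\in W_a$ realize the joint null. Each level then selects a common outcome $3j$. Two levels cannot select options that belong to the same level, because their positions would differ by less than $\varepsilon B+\eta\le2\varepsilon B$. By monotonicity, each of the $K$ levels therefore selects one of its own options.

This defines one choice $(h_i)$, shared by both arms. Each $w_k^a$ is at most its nominal value and within $\eta$ of it. By Lemma 3(i), each nominal vector satisfies $\operatorname{asc}(x^a)-z^a\le n\eta<\varepsilon$. Equation (6) and integrality give $\sum_ih_i=B$.

*The exponent.* Assume the Exponential Time Hypothesis. By sparsification (Impagliazzo, Paturi and Zane, 2001) and the standard reduction from 3-SAT, there is $c_0>0$ such that Subset Sum with $v$ integers of $O(v)$ bits has no $O(2^{c_0v})$ algorithm.

For fixed $d$, split the integers into $d$ nearly equal groups. Let $D_i$ be the subset sums of group $i$ that are at most $B$. The resulting instance has $L\le2^{v/d}\operatorname{poly}(v)$ and $K\le4d$, and it is built in time $2^{v/d}\operatorname{poly}(v)$.

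Take $c=c_0/8$. If $cK\ge1$, an $O(L^{cK})$ algorithm would solve Subset Sum in total time $2^{4cv}\operatorname{poly}(v)$, which is impossible. If $cK<1$, the algorithm cannot read enough of its input to decide the problem. ∎

**Proof of Theorem 2.** Without a budget, the attainable labels are described by the $O(K^2m^2)$ implications and fixed values arising from (5). Write each implication as $\xi\le\xi'$, with $0\le\xi,\xi'\le1$. This system is totally unimodular, so it defines an integral polytope. The QTE vector is an affine function of these variables, which proves the upper bound.

For the lower bound, we use a theorem of Pokutta and Van Vyve (2013). There are knapsack polytopes
$$\operatorname{conv}\Big\{\xi\in\{0,1\}^d:\sum_ih_i\xi_i\le B\Big\}$$
with extension complexity $2^{\Omega(\sqrt d)}$. We may assume integer weights $1\le h_i\le B$. Passing to a face or an affine image cannot increase extension complexity.

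Choose an arm with two kinks, and make the other outcome identically zero. Use Lemma 3 with $n=2d+1$, $K=n+1$ and $\varepsilon=\varepsilon_0/\{n(B+1)\}$. Take $\varepsilon_0$ small enough that the windows $\tau_k/\lambda_2\pm\varepsilon_0/n$, $k\le n$, are disjoint subsets of $(0,1)$. Let $P_a^{-1}(w)=\#\{k:\zeta_k<w\}$, where
$$\zeta_{2i-1}=\frac{\tau_{2i-1}}{\lambda_2}+\varepsilon\Big(h_i-\frac1{d+1}\Big),\quad \zeta_{2i}=\frac{\tau_{2i}}{\lambda_2},\quad \zeta_n=\frac{\tau^*}{\lambda_2}-\varepsilon,\quad \zeta_K=p^*+\varepsilon B.$$
Write $y_k=P_a^{-1}(w_k)$. We take three successive faces of the convex hull of the attainable vectors $y$.

1. Lemma 3(i) gives $w_K\ge p^*$, so $y_K\ge K-1$. On the face $y_K=K-1$ we have $\operatorname{asc}(x)\le\varepsilon B$.
2. On this face, $y_n\le n$. Imposing $y_n=n$ gives $x_n>-\varepsilon$. Hence $|x_k|\le\varepsilon(B+1)$ and $y_k\in\{k-1,k\}$ for all $k\le n$.
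3. Imposing $y_{2i}=2i-1$ for all $i\le d$ gives $x_{2i}\le0$.

On the last face, put $\xi_i=y_{2i-1}-(2i-2)\in\{0,1\}$. If $\xi_i=1$, step $2i-1$ contributes more than $\varepsilon\{h_i-1/(d+1)\}$ to the ascent. Thus $\sum_ih_i\xi_i<B+1$.

Conversely, every feasible knapsack vector $\xi$ occurs on this face. Apply Lemma 3(ii) with $x_{2i-1}=\varepsilon h_i\xi_i$, all other $x_k=0$ for $k\le n$, and $z=\varepsilon B$. The face therefore maps affinely onto the knapsack polytope. ∎

**Proof of Proposition 1.** By the proof of Lemma 2, compatibility means that each arm has a path $(w_k,q_k)$ from $(0,0)$ to $(1,1)$ with
$$\frac{q_k-q_{k-1}}{w_k-w_{k-1}}\in[\ell,u],\qquad \frac{\tau_k-\tau_{k-1}}{q_k-q_{k-1}}\in[\Lambda^{-1},\Lambda],\tag{7}$$
and that the values $P_a^{-1}(w_k^a)$ satisfy the hypothesis. All increments are at least $\delta/(\Gamma\Lambda)$.

Round every coordinate up to a grid consisting of the multiples of $1/Z$ and the observed CDF values. The quantiles are unchanged. Each ratio in (7) changes by a factor $1+O(1/(Z\delta))$. Replacing $s$ by $(1+\varepsilon)s$ widens both intervals in (7) by a factor $1+\Omega(\varepsilon)$ at each end.

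So, for an integer $Z$ of order $1/(\varepsilon\delta)$, compatibility at $s$ yields grid paths that are feasible at $(1+\varepsilon)s$. Accept exactly when such paths exist. This is a reachability problem in a graph with $K+2$ layers of $O((Z+m)^4)$ nodes. ∎

## Appendix B. Proofs for covariates and inference

**Proof of Lemma 4.** A positive index requires $H(Y<z_k)<\tau_k$. A negative index requires $H(Y\le z_k)\ge\tau_k$. Fix a witness law for each set of at most two requirements.

Put $t_k=\tau_k$ at negative indices and $t_k=\tau_k-\gamma$ at positive ones. Choose $\gamma>0$ so small that the $t_k$ are positive and increasing, and that each witness satisfies $H(Y<z_k)\le t_k$ at its positive indices. Add a positive index $0$ with $(z_0,t_0)=(\min\mathcal Y,0)$. Add a negative index $K+1$ with $(z_{K+1},t_{K+1})=(\max\mathcal Y,1)$.

For $0\le i\le K$, let $k(i)$ be the last positive index at most $i$, and let $l(i)$ be the first negative index above $i$. Put $J_i=[z_{k(i)},z_{l(i)}]$.

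For any set $S$ of such $i$, the union $\bigcup_{i\in S}J_i$ consists of disjoint intervals $[z_{k_j},z_{l_j}]$. Here $k_1<l_1<k_2<\cdots$, and each $i\in S$ lies in some $[k_j,l_j)$. These indices alternate in sign, so at most two of them belong to $\{1,\dots,K\}$. Their witness shows that
$$\Psi_a\Big(\bigcup_{i\in S}J_i\Big)\ge\sum_j(t_{l_j}-t_{k_j})\ge\sum_{i\in S}(t_{i+1}-t_i).$$
Apply this with $S=\{i:\min_{J_i\cap\mathcal Y}\varphi>t\}$ and integrate over $t$. By (2), for every $\varphi\ge0$,
$$\max_{H\text{ admissible}}\int\varphi\,dH\ge\sum_i(t_{i+1}-t_i)\min_{J_i\cap\mathcal Y}\varphi.$$

Hence the admissible polytope cannot be strictly separated from the polytope of mixtures $\sum_i(t_{i+1}-t_i)H_i$ with $H_i(J_i)=1$. Take $H$ in both. For a negative index $k$, all $J_i$ with $i<k$ lie weakly below $z_k$, so $H(Y\le z_k)\ge\tau_k$. For a positive index $k$, all $J_i$ with $i\ge k$ lie weakly above $z_k$, so $H(Y<z_k)\le t_k<\tau_k$. ∎

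**Proof of Theorem 3.** The hypothesis is compatible exactly when there are nondecreasing $z^0,z^1\in\mathcal Y^K$ with $\sigma_k(z^1_k-z^0_k-d_k)\ge0$, and admissible laws such that
$$\sigma_k\{Q_1(\tau_k)-z_k^1\}\ge0,\qquad \sigma_k\{Q_0(\tau_k)-z_k^0\}\le0\qquad\text{for all }k.$$
By Lemma 4, the existence of these laws can be checked on pairs of coordinates. Each check is a linear program, and there are $O(K^2m^2)$ of them.

Every constraint on $(z^0,z^1)$ now involves at most two coordinates. A violation persists when either coordinate moves in a direction fixed by that constraint. Each violation is therefore excluded by a clause with at most two literals in the variables $\mathbf 1\{z_k^a\ge t\}$. Together with the consistency clauses, this is a 2-SAT instance of polynomial size. ∎

**Proof of Theorem 4.**

*Step 1: coloring as a system of three-term inequalities.* Number the vertices $1,\dots,N$. Encode color $c\in\{0,1,2\}$ of vertex $\mu$ as $c(N+\mu)$. For $\mu\ne\nu$, the sum $c(N+\mu)+c'(N+\nu)$ determines $(c,c')$. This holds because $(N+\mu)/(N+\nu)$ is none of $1/2$, $1$ and $2$.

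Place one vertex in a register and the others in a queue. At each step, the front vertex leaves the queue and *meets* the register vertex. One of the two then joins the back of the queue, and the other occupies the register.

A round consists of $N-1$ steps that keep the register vertex, followed by one step that exchanges it. A sweep consists of $N$ rounds, so every pair meets during every sweep. Run $4N^2+1$ sweeps, and let $M$ be the total number of steps.

Introduce three families of variables.

- For $i\le M+1$, the variable $r_i$ belongs to the vertex in the register before step $i$.
- For $i\le M+N-1$, the variable $q_i$ belongs to the $i$th queue entry. Thus step $i$ removes $q_i$ and appends $q_{i+N-1}$.
- For $i\le M$, the variable $b_i$ belongs to the $i$th meeting.

The domain of $r_i$ or $q_i$ is the set of three codes of its vertex. If $\mu$ and $\nu$ meet at step $i$, the domain of $b_i$ consists of the numbers $-c(N+\mu)-c'(N+\nu)$, with $c\ne c'$ required when they are adjacent. All values have magnitude at most $8N$. Consider the system
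$$b_i+r_i+q_i\ \ge\ 0\ \ge\ b_i+r_{i+1}+q_{i+N-1},\qquad i=1,\dots,M.\tag{8}$$

A proper coloring solves (8) with equalities. Conversely, under (8) the total of the register and the queue is a nonincreasing integer in $[0,4N^2]$. It is therefore constant throughout some sweep. In that sweep, all inequalities are equalities. By unique decoding, no vertex changes color during the sweep, and adjacent vertices have different colors. So (8) is solvable exactly when the graph is 3-colorable.

*Step 2: placing the variables on a line.* Arrange the $K=3M+N$ variables in the order
$$b_M,\dots,b_1,\quad r_1,\dots,r_{M+1},\quad q_{M+N-1},\dots,q_1.$$
Give the three blocks the signs $+,-,+$. Write $D_k$ for the domain at position $k$. Introduce *links* $0,\dots,K$, where link $j$ lies between positions $j$ and $j+1$.

To a triple $(b_i,r_j,q_k)$, associate the set of links that lie between $b_i$ and $r_j$ or after $q_k$. This set grows with each index. Assign the triples $(b_i,r_i,q_i)$ to arm 1 and the triples $(b_i,r_{i+1},q_{i+N-1})$ to arm 0. In each arm the associated sets are nested. Let $\Pi_a$ be the partition of the links that they generate.

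*Step 3: the observed law.* Put
$$U=128N(K+1),\qquad V=(K+1)U,\qquad \varepsilon=\frac1{(K+1)(3V+U)}.$$
Let $X=(X_0,X_1)$ have independent coordinates and the same law in both populations. The observed outcome in arm $a$ depends only on $X_a$, which has two kinds of values.

Each part $\pi\in\Pi_a$ is a *flexible* stratum of weight $\varepsilon U|\pi|$. Its outcome is uniform on the values $4Vj+2V$, $j\in\pi$. Each link therefore has observed mass $\varepsilon U$.

There are also $3V(K+1)$ *rigid* strata, numbered from $1$. Each has weight $\varepsilon$ and a deterministic outcome. For $1\le k\le K$, *window* $k$ consists of the strata $3Vk-j$ with $|j|\le V$. Stratum $3Vk-j$ has outcome $4Vk-g_{a,k}(j)$, where
$$g_{0,k}(j)=j,\qquad g_{1,k}(j)=\sigma_k\min\{t\in4D_k\cup\{V+1\}:t\ge\sigma_kj\}.$$
Both functions are nondecreasing. A rigid stratum outside the windows, preceded by exactly $j$ windows, has outcome $4Vj+2V$. Rigid outcomes are thus nondecreasing in the stratum number. The outcomes of window $k$ lie strictly between those of links $k-1$ and $k$.

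*Step 4: target quantiles.* Consider any target law obtained by reweighting each stratum within its observed support. This covers all admissible laws at every finite $s$.

Write $\varepsilon(kU+v^a_k)$ for the mass that flexible strata put on links $0,\dots,k-1$. Then $v_0^a=v^a_{K+1}=0$ and $|v_k^a|\le V-U$. Link $j$ has mass $\varepsilon(U+v^a_{j+1}-v^a_j)$.

Each stratum keeps its total mass. Equivalently, each of the nested sets of Step 2 keeps its mass. By telescoping, this says
$$\sum_{k\text{ in the triple}}\sigma_kv^a_k=0\qquad\text{for every triple of arm }a.\tag{9}$$

The cumulative mass through rigid stratum $i$ of window $k$ is $\varepsilon(i+kU+v^a_k)$. Since $\tau_k=\varepsilon k(3V+U)$, it follows that for $|\theta|\le1/4$,
$$Q_a(\tau_k-\varepsilon\theta)=4Vk-g_{a,k}(\lfloor v^a_k+\theta\rfloor).\tag{10}$$
In particular, $\sigma_k\Delta(\tau_k)\ge0$ exactly when some $t_k\in4D_k$ satisfies
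$$\sigma_k\lfloor v_k^1\rfloor\le t_k\le\sigma_k\lfloor v^0_k\rfloor.\tag{11}$$
Moreover, $\Delta(\tau_k)=0$ whenever $\sigma_kv_k^1=\sigma_kv_k^0\in4D_k$.

*Step 5: proof of (c).* Suppose the one-sided hypothesis holds. Then (11) gives, with room to spare,
$$\sigma_kv_k^1-\tfrac54<t_k<\sigma_kv_k^0+\tfrac54.\tag{12}$$
By (9), the sum of the $t_k$ over an arm-1 triple exceeds $-15/4$. The sum over an arm-0 triple is below $15/4$. These sums are multiples of $4$, so the numbers $t_k/4$ solve (8). Hence the graph is 3-colorable.

*Step 6: proof of (a) and (b).* Take any coloring, proper or not. Give each $r_i$ and $q_i$ the code of its vertex, and put $b_i=-r_i-q_i$. In both arms, let $\sigma_kv_k^a$ be four times the value at position $k$. Then (9) holds.

The mass of each link changes by a relative amount of at most $64N/U=1/\{2(K+1)\}$. For $s\in\mathcal S_K$ and propensity $1/2$, one of the two layers alone permits this tilt.

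The resulting admissible pair has $\Delta(\tau_k)=0$ at every position except possibly the meetings of adjacent vertices with the same color. A proper coloring gives (b). Any single meeting can be given two different colors, which gives (a).

Finally, for fixed $s\ne(1,1)$, adding isolated vertices ensures that $s\in\mathcal S_K$. ∎

**Proof of Corollary 1.** We first show that refutation in case (c) is stable. Let $P$ be a law in that case. Let $P'$ be any observed law within total variation distance $\eta$ of $P$.

Every atom of $P$ has mass at least $1/\operatorname{poly}(K)$. So, for each covariate value $x$ of $P$, the law $P'_{a,x}$ puts mass at most $\eta\operatorname{poly}(K)$ outside the support of $P_{a,x}$. Admissible tilts are bounded by $\Gamma\Lambda$, and the two target covariate laws differ by $O(\eta)$. For a suitable $\eta=1/\operatorname{poly}(K)$, every law admissible under $P'$ is therefore within $\varepsilon/4$ in total variation of a law considered in Step 4.

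Its $\tau_k$-quantile lies between the values (10) at $\theta=\pm1/4$. The joint null under $P'$ would thus still yield numbers $t_k\in4D_k$ satisfying (12), which Step 5 rules out. Hence $P'$ refutes the null at $s$.

Now reject when the empirical law is within $\eta/2$ of one of the at most $2^{N^2}$ laws in case (c). Suppose the true law is compatible with the null. For each law in case (c), some event then separates the two by more than $\eta$. With $n$ observations, Hoeffding's inequality bounds the rejection probability by $2^{N^2}e^{-n\eta^2/2}$.

A law in case (c) has polynomially many atoms, so its expected distance from the empirical law is at most $\operatorname{poly}(K)/\sqrt n$. A polynomial $n$ therefore gives both level $\alpha$ and power $\beta$.

Finally, suppose a polynomial-time test had these properties. Given a graph, pad it so that $s\in\mathcal S_K$, simulate samples from its law, and run the test. The rejection probability is at most $\alpha$ if the graph is 3-colorable, and at least $\beta$ otherwise. Repetition decides 3-colorability with bounded error, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

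## References

Asiaee, A., Pal, S., Beck, C. and Huling, J. D. (2026). Sharp bounds for treatment effect generalization under outcome distribution shift. arXiv:2602.09595.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *J. Amer. Statist. Assoc.* 118.

Dujmović, V. and Wood, D. R. (2005). Stacks, queues and tracks: layouts of graph subdivisions. *Discrete Math. Theor. Comput. Sci.* 7.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.

Ferson, S., Ginzburg, L., Kreinovich, V., Longpré, L. and Aviles, M. (2002). Computing variance for interval data is NP-hard. *SIGACT News* 33.

Fogarty, C. B. and Small, D. S. (2016). Sensitivity analysis for multiple comparisons in matched observational studies through quadratically constrained linear programming. *J. Amer. Statist. Assoc.* 111.

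Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63.

Masten, M. A. and Poirier, A. (2020). Inference on breakdown frontiers. *Quantitative Economics* 11.

Masten, M. A., Poirier, A. and Ren, M. (2025). A general approach to relaxing unconfoundedness. arXiv:2501.15400.

Pătraşcu, M. and Williams, R. (2010). On the possibility of faster SAT algorithms. *SODA*.

Pokutta, S. and Van Vyve, M. (2013). A note on the extension complexity of the knapsack polytope. *Oper. Res. Lett.* 41.

Qi, Y. and Xiong, X. (2026). The missing corner: when sharp causal bounds fail to compose. arXiv:2610.08197.

Rado, R. (1942). A theorem on independence relations. *Quart. J. Math.* 13.

Schrijver, A. (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory Ser. B* 80.

Stoye, J. (2010). Partial identification of spread parameters. *Quantitative Economics* 1.

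Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *J. Amer. Statist. Assoc.* 101.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Oper. Res.* 26.

Wang, P. (2026). Nested sensitivity envelopes for transported quantile treatment effects. arXiv:2605.09264.
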